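# A fully-coupled FBSDE for which randomized and quantum algorithms cannot improve the exponent of the grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning solvers for forward-backward stochastic differential equations (FBSDEs) replace a spatial grid by random samples. We show that this need not improve the worst-case rate once the diffusion depends on $Z$. For every $n$, every horizon and every sufficiently small $L$, we construct one forward equation in $\mathbb R^{n+1}$ with $L$-Lipschitz coefficients and degenerate diffusion. It is coupled to a backward equation in $\mathbb R^2$ with zero generator. The only unknown is a bounded $L$-Lipschitz terminal function of $n$ variables. The worst-case number of its evaluations needed to compute $Y_0$ within $\varepsilon$ is $\varepsilon^{-n+o(1)}$, for deterministic, randomized and quantum algorithms alike. Without the dependence on $Z$, $O(\varepsilon^{-2})$ random evaluations suffice. The lower bound also holds for an equation in dimension $n+1$ under the Peng–Wu monotonicity conditions.

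**Keywords** fully-coupled FBSDEs · lower bounds · Monte Carlo methods · quantum algorithms · deep learning

## 1 Introduction

The theory of nonlinear backward stochastic differential equations goes back to Pardoux and Peng [1]. In stochastic control and finance the backward unknowns often enter the forward dynamics, which leads to the system

$$
\begin{cases}
X_t=X_0+\int_0^t b(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s)\,dW_s,\\
Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s .
\end{cases}\tag{1.1}
$$

A grid resolves a Lipschitz function of $n$ variables to accuracy $\varepsilon$ with about $\varepsilon^{-n}$ points. Linear expectations are much cheaper. For integration of Lipschitz functions on a cube, the exponent $n$ drops to $2n/(n+2)$ for randomized algorithms and to $n/(n+1)$ for quantum algorithms [2].

Exponents independent of the dimension are also known for nonlinear problems. Neufeld, Nguyen and Wu [3] obtained $4+\delta$ for semilinear equations with smooth nondegenerate diffusion and summable Lipschitz constants in the gradient. Beretti et al. [4] obtained $7$ for semilinear heat equations with $C^{1,1}$ gradient nonlinearities. Nested expectations of fixed depth have quantum cost close to $\varepsilon^{-1}$ [5]. In none of these works does a diffusion coefficient depend on $Z$.

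E, Han and Jentzen [6] treated $Z$ as a control and trained a network on the terminal mismatch. Han and Long [7] analyzed this method for coupling through $Y$. Ji, Peng, Peng and Zhang [8] let $\sigma$ depend on $Z$, proposed three algorithms, and reported accurate values of $Y_0$ in dimension 100. Later results bound the error by the loss under monotonicity [9, 10] or for coupling through $Z$ in the drift [11, 12], and quantum versions of the deep solver have been proposed [13]. These results leave open how many samples a fully-coupled equation requires. The closest lower bounds we know concern linear equations [14] or the speed of Picard iteration [15].

In this paper we show that the grid exponent can be optimal for $Y_0$ alone. For each $n$, each $T$ and each small $L$, Theorem 8 gives a single pair $(b,\sigma)$ of $L$-Lipschitz coefficients. The state lies in $\mathbb R^{n+1}$, the Brownian motion is scalar, $Y$ lies in $\mathbb R^2$, and $f=0$. Over bounded $L$-Lipschitz functions $g$ of $n$ variables, the deterministic, randomized and quantum complexities all equal $\varepsilon^{-n+o(1)}$. Below this number of evaluations, an algorithm has exactly the same output distribution on two random inputs whose values $Y_0$ are well separated.

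The algorithm knows $b$ and $\sigma$. Moreover, the Picard iteration used in [8] contracts by the factor $1/4$, and the loss controls the error with an absolute constant. So these two properties cannot yield a sampling rate independent of the dimension. Theorem 9 gives the same lower bound under the monotonicity assumptions of [8].

The proof uses the fact that $Z$ displays many martingale increments of a function, while a few values of that function may reveal nothing about them. The diffusion can write a nonlinear function of these increments into the state, at the price of a constant factor in amplitude. We iterate this operation, in a way reminiscent of recursive Fourier sampling [16]. A plain iteration exhausts the available space too soon, so we reuse space by a hashing scheme made of translations.

Section 2 contains the assumptions and the model of computation. Section 3 hides one bit in a finite recursion. Section 4 realizes the recursion by an FBSDE. Section 5 proves the complexity results.

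## 2 Preliminaries on FBSDEs and algorithms

Fix $n\ge1$ and $T>0$. Let $W$ be a scalar Brownian motion with its augmented filtration. Write $x=(x^0,x')\in\mathbb R\times\mathbb R^n$, let $\mathbf e$ be the first unit vector of $\mathbb R^n$, and put $[K]=\{0,\dots,K-1\}$. We mainly consider

$$
X_t=x+\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(s,X_s,Z_s)\,dW_s,\qquad
Y_t=g(X'_T)-\int_t^T Z_s\,dW_s, \tag{2.1}
$$

where $Y$ and $Z$ take values in $\mathbb R^2$. Unless stated otherwise, $x=0$.

**Assumption 1.** The functions $b,\sigma,g$ in (2.1) are bounded by $L$ and are $L$-Lipschitz in each of their arguments $t,x,z$.

**Assumption 2.** In (1.1), $X,Y,Z$ take values in $\mathbb R^{n+1}$. The coefficients are continuous and $2$-Lipschitz in $u=(x,y,z)$. With $\mathcal A=(-f,b,\sigma)$,

$$
\langle\mathcal A(t,u)-\mathcal A(t,\bar u),u-\bar u\rangle\le-\tfrac12|u-\bar u|^2,\qquad
\langle g(x)-g(\bar x),x-\bar x\rangle\ge\tfrac12|x-\bar x|^2 .
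$$

Under Assumption 2, equation (1.1) has a unique adapted square-integrable solution [17, Theorem 2.6].

A *control* is a pair $(y,Z)$ with $y\in\mathbb R^2$, $Z$ progressively measurable, and $\|(y,Z)\|^2=|y|^2+\mathbb E\int_0^T|Z_t|^2dt<\infty$. It determines $X$ through the forward equation in (2.1). As in [8], its loss is

$$
\mathcal L(y,Z)=\mathbb E\Big|y+\int_0^TZ_t\,dW_t-g(X'_T)\Big|^2 .
$$

The next two propositions are standard.

**Proposition 1.** *There is $L_0=L_0(T)\in(0,1]$ such that, under Assumption 1 with $L\le L_0$, equation (2.1) has a unique solution. The map $x\mapsto Y_0$ is $\frac13$-Lipschitz, and every control satisfies $|Y_0-y|\le\frac43\mathcal L(y,Z)^{1/2}$.*

*Proof.* For $L\le1$, Gronwall's inequality gives

$$\mathbb E|X_T-\bar X_T|^2\le C_T\Big(|x-\bar x|^2+\mathbb E\int_0^T|Z_t-\bar Z_t|^2dt\Big).$$

Choose $L_0$ with $L_0^2C_T\le1/16$. Define the Picard map $\mathcal P_x(y,Z)=(\tilde y,\tilde Z)$ by $g(X'_T)=\tilde y+\int_0^T\tilde Z\,dW$. By the Itô isometry it is $\frac14$-Lipschitz in $x$ and in $(y,Z)$, and $\mathcal L(y,Z)=\|(y,Z)-\mathcal P_x(y,Z)\|^2$. The contraction principle gives all three claims. ∎

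An algorithm knows the coefficients other than $g$ and may evaluate $g$ at adaptively chosen points. All other computation is free. A quantum evaluation is the usual unitary map $|x\rangle|c\rangle\mapsto|x\rangle|c\oplus\operatorname{enc}(g(x))\rangle$, with a finite set of points and a finite encoding chosen by the algorithm [18]. The *complexity* is the least worst-case number of evaluations that gives $Y_0$ within $\varepsilon$, with probability at least $3/4$, for every admissible $g$.

A family $(g_w)$ indexed by binary strings is *local* if every point has a neighborhood on which $g_w$ depends on at most one coordinate of $w$. Following [19], two laws of $w$ are *$Q$-indistinguishable* if their marginals agree on every set of at most $Q$ coordinates.

**Proposition 2.** *Let $(g_w)$ be local. An algorithm making at most $Q/2$ evaluations has the same output distribution under any two $Q$-indistinguishable laws. This remains true if an evaluation also returns derivatives of $g_w$.*

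*Proof.* It suffices to show that the probability of each output event is a polynomial in $w$ of degree at most $Q$. For a classical algorithm, fix its random choices and sum over the possible sequences of answers. For a quantum algorithm, each evaluation raises the degree of the amplitudes by at most one, and probabilities are quadratic in the amplitudes. This is the polynomial method of [20]. ∎

## 3 Hiding a bit in martingale increments

For a function $h$ on $\{\pm1\}^p$ with the uniform measure, put $D_ih=\mathbb E[h\,\omega_i\mid\omega_1,\dots,\omega_{i-1}]$. Then

$$h=\mathbb Eh+\sum_i(D_ih)\,\omega_i .\tag{3.1}$$

A *gate* consists of a label set $\{\pm1\}^p$, a block $\mathcal I$ of $q^2$ consecutive *read positions*, and a function $\varphi:\mathbb R\to[0,q]$. Here $q$ is a positive integer, and $\varphi$ is even, Lipschitz, zero at $0$, and constant on $[q,\infty)$.

For $i\in\mathcal I$, let $\mathbf 1_i$ be the indicator that all partial sums of the read bits before position $i$ have modulus less than $q$. Define

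$$
\chi=\frac1q\sum_{i\in\mathcal I}\mathbf 1_i\,\omega_i\in[-1,1],\qquad
\Gamma(h)=\frac1{q^2}\sum_{i\in\mathcal I}\mathbb E\big[\mathbf 1_i\,\varphi(qD_ih)\big].
$$

When $p=q=1$, this reads $\Gamma(h)=\varphi\big((h(1)-h(-1))/2\big)$.

### 3.1 A gate that cannot be sampled

The gap $c_1-c_0$ below does not depend on $B$. This is what will make the exponent exact.

**Proposition 3.** *There are absolute constants $0<c_0<c_1\le1$ with the following property. For every integer $B\ge2$ there are a gate with $\varphi(z)=\min(|z|,q)$ and two $B$-indistinguishable laws $\mu_0,\mu_1$ on functions $h:\{\pm1\}^p\to\{0,1\}$ such that*

$$\Gamma\le c_0\ \text{ on }\operatorname{supp}\mu_0,\qquad \Gamma\ge c_1\ \text{ on }\operatorname{supp}\mu_1 .$$

*Proof.* For $h$ with values in $[0,1]$ we have $\varphi(qD_ih)=q|D_ih|$. Hence $\Gamma(h)\le1$ by (3.1) and the Cauchy–Schwarz inequality.

*Step 1.* We start from the classical example of two characteristic functions that agree on an interval [21]. Let $\nu_1$ have density proportional to $(\sin(z/4)/z)^4$. Its characteristic function $\hat\nu_1$ is a multiple of the fourfold convolution of $1_{[-1/4,1/4]}$. It is therefore nonnegative and vanishes for $|t|\ge1$.

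Put $\nu_0(dz)=(1+\cos2z)\,\nu_1(dz)$, so that

$$\hat\nu_0(t)=\hat\nu_1(t)+\tfrac12\hat\nu_1(t-2)+\tfrac12\hat\nu_1(t+2).$$

Then $\hat\nu_0=\hat\nu_1$ on $[-1,1]$. Both measures are symmetric probability laws with the same finite variance $V$. Their first absolute moments

$$m_\iota=\frac1\pi\int_{\mathbb R}\frac{1-\hat\nu_\iota(t)}{t^2}\,dt,\qquad\iota\in\{0,1\},$$

satisfy $0<m_0<m_1$.

*Step 2.* Let $q\ge B$. Draw independent $z_1,\dots,z_{q^2}$ from $\nu_\iota$ and an independent uniform angle $\Theta$. On $\{\pm1\}^{q^2}$, with all positions read, set

$$\bar h(\omega)=\tfrac12+\tfrac12\cos\Big(\Theta+\frac1q\sum_lz_l\omega_l\Big).$$

A product of at most $B$ values of $\bar h$ is a linear combination of terms $\exp(\mathrm ij\Theta+\mathrm i\sum_lt_lz_l)$ with $|t_l|\le B/q\le1$. Its expectation does not depend on $\iota$.

On the other hand,

$$D_i\bar h=-\tfrac12\sin\Big(\Theta+\frac1q\sum_{l<i}z_l\omega_l\Big)\sin\frac{z_i}q\prod_{l>i}\cos\frac{z_l}q ,$$

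and so

$$\mathbb E\,\Gamma(\bar h)=\frac1\pi\,\mathbb E\Big|q\sin\frac{z_1}q\Big|\cdot\frac1{q^2}\sum_{i=1}^{q^2}\mathbb P(\mathbf 1_i=1)\Big(\mathbb E\Big|\cos\frac{z_1}q\Big|\Big)^{q^2-i}.$$

As $q\to\infty$, dominated convergence gives $\mathbb E|q\sin(z_1/q)|\to m_\iota$ and $q^2(1-\mathbb E|\cos(z_1/q)|)\to V/2$. With Donsker's theorem we obtain $\mathbb E\,\Gamma(\bar h)\to c\,m_\iota$, where

$$c=\frac1\pi\int_0^1\mathbb P\Big(\max_{s\le t}|W_s|<1\Big)e^{-V(1-t)/2}\,dt>0 .$$

Fix $c_0,c_1$ with $cm_0<c_0<c_1<cm_1$.

Append $p'$ unread bits $\omega'$ to the label. Given $\bar h$, let the values $h(\omega,\omega')$ be independent Bernoulli variables with means $\bar h(\omega)$. The resulting laws $\mu'_0,\mu'_1$ of $h$ are $B$-indistinguishable.

The number $\Gamma(h)$ is a bounded continuous function of the averages of $h$ over $\omega'$. Hence $\mathbb E\,\Gamma(h)\to\mathbb E\,\Gamma(\bar h)$ as $p'\to\infty$. Choose $q$ and then $p'$ so that

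$$\mathbb E_{\mu'_0}\Gamma<c_0,\qquad\mathbb E_{\mu'_1}\Gamma>c_1.\tag{3.2}$$

*Step 3.* It remains to pass from means to supports. Let $t\mapsto h_t$ be a step function on $[0,1)$ whose law under Lebesgue measure is $\mu'_\iota$. For $j=1,\dots,2^{p''}$ put

$$t_j=\sqrt2\,j^B+\sum_{l=0}^{B-1}\vartheta_l\,j^l\pmod1,$$

with independent uniform $\vartheta_l$. Any $B$ of the $t_j$ are independent and uniform, because a nonsingular integer matrix, here a Vandermonde matrix, preserves Haar measure on the torus.

Weyl's inequality [22, Lemma 2.4] implies that, for each integer $m\ne0$,

$$\sup_\vartheta\Big|2^{-p''}\sum_je^{2\pi\mathrm i\,mt_j}\Big|\to0\qquad(p''\to\infty).$$

Thus the proportion of the $t_j$ in any fixed interval tends to its length, uniformly in $\vartheta$.

Place $p''$ unread bits encoding $j$ in front of the label, and let $\mu_\iota$ be the law of $h(j,\cdot)=h_{t_j}$. Any $B$ coordinates meet at most $B$ of the copies, and these copies are independent with law $\mu'_\iota$. So $\mu_0,\mu_1$ are $B$-indistinguishable. Finally, $\Gamma(h)=2^{-p''}\sum_j\Gamma(h_{t_j})$ tends to $\mathbb E_{\mu'_\iota}\Gamma$ uniformly in $\vartheta$. By (3.2), a large $p''$ completes the proof. ∎

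### 3.2 Reusing space by translations

We shall mask a large table by sums of a few entries of a smaller one, as in Siegel's hashing [23]. The addresses must change by translations, so that a Lipschitz drift can follow them. The construction combines random Cayley graphs [24] with the local-code argument of [25, 26]. Codes with this kind of abelian symmetry appear in [27].

**Proposition 4.** *Fix $\gamma>0$ and an integer $s\ge1$. Let $G$ be an abelian group of sufficiently large order $N$, and let $\Omega$ be a finite set of size $K\ge N^\gamma$. There are an integer $\Delta\le K^{0.9^s}$ and maps $d_i:\Omega\to G$, $\mathsf c_i:\Omega\to[\Delta]$, for $i\in[256^s]$, with the following property. For $E\subset G\times\Omega$, let $\Phi E$ be the set of points that occur an odd number of times in the list*

$$\big(A+d_i(\omega),\,\mathsf c_i(\omega)\big),\qquad(A,\omega)\in E,\quad i\in[256^s].$$

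*Then $|\Phi E|\ge|E|$ whenever $|E|\le N/256^s$.*

*Proof.* We first treat $s=1$, for all $|E|\le N$.

*Step 1.* Choose independent uniformly random maps $\pi_0,\dots,\pi_{127}:\Omega\to[\lceil K^{0.8}\rceil]$. For a set $S\subset\Omega$ of size $t\le K^{0.7}$, reveal the $128t$ pairs $(l,\pi_l(\omega))$, $\omega\in S$, one at a time. Each repeats an earlier pair with conditional probability at most $K^{-0.1}$. The probability that some nonempty such $S$ has at least $32t$ repetitions is at most

$$\sum_{t\ge1}K^t\,2^{128t}K^{-3.2t}<1$$

for large $K$. We can therefore fix maps for which every such $S$ has at least $64|S|$ pairs occurring exactly once.

*Step 2.* Choose $d(\omega)\in G$ independently and uniformly. For a nontrivial character $\psi$, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_\omega\psi(d(\omega))\Big|>K^{0.6}\Big)\le4e^{-K^{0.2}/4}<1/N .$$

Fix $d$ so that none of these events occurs. Regard $(A,\omega)$ as an edge from $A$ to $A+d(\omega)$ between two copies of $G$. By Fourier expansion, the number of edges between sets $S$ and $S'$ is at most

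$$K|S||S'|/N+K^{0.6}\sqrt{|S||S'|}.$$

Call a vertex *heavy* if it meets more than $K^{0.7}$ edges of $E$, and *light* otherwise. Each side has at most $K^{-0.7}|E|$ heavy vertices. Hence at most $(K^{-0.4}+K^{-0.1})|E|\le|E|/2$ edges have two heavy ends.

*Step 3.* For $i=(j,l)\in[2]\times[128]$ put $d_i(\omega)=j\,d(\omega)$ and $\mathsf c_i(\omega)=(j,l,\pi_l(\omega))$. The new alphabet has between $K^{0.8}$ and $K^{0.9}$ letters.

The edges at one vertex have distinct labels $\omega$. By Step 1, a light vertex meeting $t$ edges of $E$ contributes at least $64t$ points to $\Phi E$. Different vertices contribute different points. Thus $|\Phi E|\ge32|E|$.

For general $s$, compose $s$ such maps. Each is linear over $\mathbb F_2$ and enlarges sets by a factor of at most $256$. Every intermediate alphabet has at least $N^{0.8^s\gamma}$ letters, so the case $s=1$ applies at each stage. ∎

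### 3.3 The data and the recursion

Fix integers $B\ge2$ and $R,s\ge1$. For a large integer $M$ put

$$G=(\mathbb Z/M\mathbb Z)^n,\qquad N=M^n,\qquad\ell=\Big\lceil\frac{\log N}{R\log B}\Big\rceil,\qquad\Omega=(\{\pm1\}^p)^\ell,$$

with $p$ from Proposition 3. Proposition 4 applies, since $|\Omega|$ is at least a fixed power of $N$.

An *encoding of depth $0$* of a bit $\iota$ is the bit itself. For an encoding of depth $l$, draw $h$ from $\mu_\iota$ and replace each of its values by an independent encoding of depth $l-1$.

The depth-$l$ encodings of $0$ and $1$ have the same marginal on any set of fewer than $B^l$ coordinates. Indeed, fewer than $B$ of the sub-encodings contain $B^{l-1}$ or more of these coordinates. By induction, the conditional marginal given $h$ depends on fewer than $B$ values of $h$.

Let $V_j=G\times[\Delta]^j$ be the set of *addresses* after $j$ rounds. For $\mathsf x=(A,\mathsf c)\in V_{j-1}$ put

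$$\operatorname{next}_i(\mathsf x,\omega)=\big(A+d_i(\omega),\mathsf c,\mathsf c_i(\omega)\big)\in V_j .$$

Given the hidden bit $\iota$, let $P^0\equiv\iota$ on $V_0$. Let $P^1,\dots,P^R$ be independent uniformly random binary tables on $V_1,\dots,V_R$. Given these tables, let $H^j(\mathsf x,\cdot):\Omega\to\{0,1\}$ be independent depth-$\ell$ encodings of the bits $P^{j-1}(\mathsf x)$. The data are $w=(w^1,\dots,w^{R+1})$, where

$$w^j(\mathsf x,\omega)=H^j(\mathsf x,\omega)\oplus\bigoplus_{i}P^j\big(\operatorname{next}_i(\mathsf x,\omega)\big)\quad(1\le j\le R),\qquad w^{R+1}=P^R.\tag{3.3}$$

Denote the law of $w$ by $\mathbf P_\iota$.

**Proposition 5.** *The laws $\mathbf P_0,\mathbf P_1$ are $(N/256^s)$-indistinguishable.*

*Proof.* Take sets $E_j$ of coordinates of $w^j$, of total size at most $N/256^s$. It suffices to show that the product of the signs $(-1)^{w}$ over these coordinates has the same mean under both laws.

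For $1\le j\le R$, let $S_{j-1}$ consist of the addresses that occur in at least $B^\ell$ elements of $E_j$. Put $S_R=E_{R+1}$. Averaging first over the encodings, we can write the mean as

$$\Pi_0(P^0)\prod_{j=1}^R\mathbb E\Big[\Pi_j(P^j)\,(-1)^{\sum_{\mathsf x\in\Phi E_j}P^j(\mathsf x)}\Big].$$

Here the function $\Pi_j$ does not depend on $\iota$ and involves only the entries in $S_j$. The map $\Phi$ acts separately for each $\mathsf c\in[\Delta]^{j-1}$.

If $S_0$ is empty, the mean does not depend on $\iota$. Suppose that $S_0$ is nonempty. The $j$-th factor vanishes unless $\Phi E_j\subset S_j$, and in that case

$$|S_j|\ge|\Phi E_j|\ge|E_j|\ge B^\ell|S_{j-1}|.$$

If no factor vanished, we would have $|E_{R+1}|\ge B^{\ell R}\ge N$, which is impossible. So the mean is zero under both laws. ∎

We now recover $\iota$ from $w$, using three gates:

- **A** is the gate of Proposition 3.
- **T** has $p=q=1$. Its function $\varphi$ is $0$ on $[0,c_0]$, is $1$ on $[c_1,\infty)$, and is linear in between.
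- **X** has $p=q=1$ and $\varphi(z)=\min(2|z|,1)$. It returns the sum of two bits modulo 2.

The Lipschitz constants of the three functions $\varphi$ are bounded by an absolute constant.

A *round* consists of $\ell$ pairs of levels T, A, followed by $8s$ levels X. Take $R$ rounds and one last level without a label. This gives $k=R(2\ell+8s)+1$ levels. A *node* of level $j$ is a sequence of labels for the levels before $j$.

In each round the A-labels form an element $\omega\in\Omega$, and the X-labels form an index $i\in[256^s]$. At the end of the round the address changes from $\mathsf x$ to $\operatorname{next}_i(\mathsf x,\omega)$. The initial address is $0$.

For a node $u$ of level $j$ define

$$v(u)=\alpha(u)+\beta(u)\,\Gamma_j\big(v(u\,\cdot)\big),\tag{3.4}$$

where $\Gamma_j$ is the gate of level $j$ and the coefficients are as follows.

| Level of $u$ | $\alpha(u)$ | $\beta(u)$ |
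|---|---|---|
| A | $0$ | the preceding T-label |
| first X of round $m$ | $w^m(\mathsf x,\omega)$ | $1-2w^m(\mathsf x,\omega)$ |
| T, or any other X | $0$ | $1$ |
| level $k$ | $w^{R+1}(\mathsf x)$ | $0$ |

Let $w\in\operatorname{supp}\mathbf P_\iota$, and fix tables and encodings that produce it. Suppose that the nodes just after round $m$ have the values $P^m$, as they do for $m=R$. By (3.3), the first X-nodes of that round have the values $H^m$. By Proposition 3, each pair T, A undoes one stage of the encoding. So the nodes at the start of the round have the values $P^{m-1}$. By induction,

$$v(\text{root})=\iota.\tag{3.5}$$

## 4 Realizing the recursion from an optimal control perspective

### 4.1 A discrete-time FBSDE

Fix $\lambda\in(0,\frac12]$ and $a>0$, and put $a_j=a\lambda^{2(k+1-j)}$. Let $\mathbf e_j\in\mathbb R^2$ be $(1,0)$ for odd $j$ and $(0,1)$ for even $j$.

At level $j$ we draw, in this order, a sign $\theta_j$, the bits of the label, and a stopping bit. Number all these uniform signs $\omega_1,\dots,\omega_I$, and call their indices *steps*. From now on $D_i$ refers to this whole string. Let $u_j$ be the node reached at level $j$, and let $\chi_j$ be the variable $\chi$ of its gate. Put $\theta_0=1$ and $\chi_k=0$. Let $J$ be the first level with stopping bit $-1$, or $\infty$ if there is none.

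Start from $\xi_0=0$. At a read step $i$ of a level $j\le J$, with $q$ and $\varphi$ taken from that level, put

$$\xi_i-\xi_{i-1}=\frac{\lambda a_{j+1}}q\,\mathbf 1_i\,\varphi\big(qD_iv(u_{j+1})\big)\,\omega_i .$$

At all other steps $\xi$ is unchanged. Define $F=0$ if $J=\infty$, and otherwise

$$F=2\theta_{J-1}\big(a_J\,\alpha(u_J)+\lambda\,\beta(u_J)\,\chi_J\,\xi_I\big)\,\mathbf e_J.\tag{4.1}$$

Clearly $|\xi_i|\le Ia$ and $|F|\le3Ia$. The next proposition says that $\xi$ is driven by the martingale integrand of $F$.

**Proposition 6.** *We have $\mathbb EF=a_1v(\mathrm{root})\,\mathbf e_1$. At every read step $i$ of every level $j$,*

$$\xi_i-\xi_{i-1}=\frac{\lambda a_{j+1}}q\,\mathbf 1_i\,\varphi\Big(\frac{2q\langle D_iF,\mathbf e_{j+1}\rangle}{a_{j+1}}\Big)\,\omega_i.\tag{4.2}$$

*Proof.* Let $\mathbb E_j$ denote conditioning on all steps before level $j$. We prove by backward induction that

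$$\mathbb E_jF=\theta_{j-1}a_j\,v(u_j)\,\mathbf e_j\quad\text{on }\{J\ge j\}.\tag{4.3}$$

For $j=k$ this follows directly from (4.1). For $j<k$, let $\xi^{(j)}$ be the value of $\xi$ at the end of level $j$. Orthogonality of martingale increments gives

$$\mathbb E_j[\chi_j\xi^{(j)}]=\lambda a_{j+1}\Gamma_j\big(v(u_j\,\cdot)\big).$$

Since $\lambda^2a_{j+1}=a_j$, stopping at level $j$ contributes the right side of (4.3). Continuing contributes $\frac12a_{j+1}\mathbb E_j[\theta_jv(u_{j+1})]\,\mathbf e_{j+1}$. This is zero, because $\theta_j$ is independent of the label. So (4.3) holds, and $j=1$ gives the first claim.

On $\{J\ge j\}$, the payoff for stopping at level $j$ is orthogonal to $\mathbf e_{j+1}$. By (4.3) at level $j+1$,

$$\langle D_iF,\mathbf e_{j+1}\rangle=\tfrac12\theta_ja_{j+1}D_iv(u_{j+1}).$$

Since $\varphi$ is even, (4.2) follows. On $\{J<j\}$ we have $D_iF=0$, and both sides of (4.2) vanish. ∎

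### 4.2 Three registers

The state cannot store the whole string. We store only what (4.1) and (4.2) need, in registers $r_1,r_2\in\mathbb Z$ and $r_3\in\mathbb Z^n$ that start at zero.

Step $i$ receives a raw sign $\eta_i$. We put $\omega_i=\varsigma_i\eta_i$, where the sign $\varsigma_i$ is known before the step. The registers are then updated in the following order.

1. Number the $2k$ non-label steps by $l=0,1,\dots$ At such a step $\varsigma_i=1$, and we add $2^l$ to $r_1$ if $\eta_i=-1$. Thus $r_1$ records all signs $\theta_j$ and all stopping bits.

2. Number the $p_*=\ell(p+1)+8s$ label steps within each round by $l=0,1,\dots$ At such a step, $\varsigma_i$ is $-1$ raised to the $l$-th binary digit of $r_2$. If $r_1$ shows no stop and $\eta_i=-1$, we add $2^l$ to $r_2$. Before a stop, the new $l$-th digit records $\omega_i$. Later additions in the same round leave this digit unchanged.

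3. At the last step of round $j$, if $r_1$ shows no stop, we read the round's $\omega\in\Omega$ and its index $i'$ from $r_2$. We add $\Delta^Rd_{i'}(\omega)+\Delta^{j-1}\mathsf c_{i'}(\omega)\mathbf e$ to $r_3$, with $d_{i'}(\omega)$ represented in $[M]^n$. Thus $r_3$ determines the address.

These rules do not involve $w$. Writing $r=(r_1,r_2,r_3)$, we have three properties.

- **(R1)** The increment of $r_m$ at step $i$ is a function $\operatorname{inc}_{i,m}(\eta_i,r_{<m})$ of the raw sign and the already updated registers $r_1,\dots,r_{m-1}$.
- **(R2)** The sign $\varsigma_i$ and, before a stop, the indicator $\mathbf 1_i$ are functions of the current $r$.
- **(R3)** In terms of the final $r$, we have $F=F_w^0(r)+F_w^1(r)\xi_I$, with $|F_w^0|\le2a$ and $|F_w^1|\le2\lambda$. For each $r$, this pair depends on at most one coordinate of $w$.

Property (R3) holds because $r_2$ and $r_3$ are frozen at the stop. We extend all these functions by zero to arguments that do not occur.

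Given $\lambda$ and $\delta\in(0,1)$, put $\Lambda=M^\delta$. We can choose $B,R,s$, independently of $M$, so that for all large $M$

$$\lambda^{-2k}\le\Lambda^{1/8},\qquad|r_1|,|r_2|\le\Lambda,\qquad|r_3|\le\Lambda M,\qquad I\asymp\log M.\tag{4.4}$$

To see this, note that $k=2n\log M/\log B+O(1)$. A large $B$ gives the first bound, and also $r_1<4^k\le\Lambda$. This choice fixes $p$. Next, $r_2\le R2^{p_*}$ with $p_*=(p+1)n\log M/(R\log B)+O(1)$, so a large $R$ bounds $r_2$. Finally, a large $s$ gives $\Delta^R\le\Lambda^{1/2}$, and $|r_3|\le\sqrt n\,RM\Delta^R$. The registers never decrease, so their increments obey the same bounds.

### 4.3 The coefficients and a control with small loss

**Proposition 7.** *Let $0<L\le1$ and $0<\delta<1$. For every sufficiently large $M$, with $\Lambda=M^\delta$, there exist*

- *coefficients $b,\sigma$ and a local family $(g_w)$ of smooth functions, all satisfying Assumption 1;*
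- *two $(M^n/\Lambda)$-indistinguishable laws $\mathbf P_0,\mathbf P_1$;*
- *a number $a_1\in[M^{-1}\Lambda^{-51},M^{-1}]$,*

*with the following properties.*

*(i) The coefficients $b,\sigma$ vanish for $t\le T/2$. The functions $b,\sigma,g_w$ vanish for $|x'|\ge1/(2\Lambda)$, and $|g_w|\le a_1\Lambda^{1/4}$.*

*(ii) Let $w\in\operatorname{supp}\mathbf P_\iota$. Start the forward equation at time $T/2$ from any $\mathcal F_{T/2}$-measurable point with $X'_{T/2}=0$. Then some bounded progressively measurable $Z$ satisfies*

$$\mathbb E\Big|a_1\iota\,\mathbf e_1+\int_{T/2}^TZ_t\,dW_t-g_w(X'_T)\Big|^2\le a_1^2\Lambda^{-1/4}.$$

*Proof.* Let $\lambda$ be a sufficiently small absolute multiple of $L$, and choose $B,R,s$ as in (4.4). The laws are those of Proposition 5. Constants $C$ may depend on $n,T,L,\delta$, but not on $M$ or $w$.

*Step 1: Scales.* Put

$$h_0=\Lambda^{-10},\quad h_1=\Lambda^{-20},\quad h_2=\Lambda^{-30},\quad h_3=\Lambda^{-40}/M,\quad a=\Lambda^{-50}/M .$$

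By (4.4), $a\Lambda^{-1/8}\le a_1\le a$. Identify $r_1,r_2$ with multiples of $\mathbf e$, and set $x_m(r)=\sum_{l=1}^mh_lr_l$, so that $x_0(r)=0$. All sums over registers below are restricted by (4.4). We have

$$h_m|r_m|\le\Lambda^{-9}h_{m-1}.\tag{4.5}$$

Consequently, different values of $(r_1,\dots,r_m)$ give points $x_m(r)$ at distance at least $h_m/2$.

Choose a smooth $20$-Lipschitz function $\kappa:\mathbb R^n\to[0,1]$, equal to $1$ for $|x'|\le1/10$ and to $0$ for $|x'|\ge1/5$. For fixed $m$, the cutoffs

$$\kappa_{m,r}(x')=\kappa\big((x'-x_m(r))/h_m\big)$$

belonging to different $(r_1,\dots,r_m)$ have disjoint supports.

*Step 2: Signs from Brownian motion.* Divide $[T/2,T]$ into $I$ equal steps. Divide each step into four equal phases: a noise phase followed by three writing phases.

Choose smooth functions $\gamma_i$ and $\psi_{i,m}\ge0$, supported inside the noise phase and the $m$-th writing phase of step $i$ respectively. Normalize them by $\int\gamma_i^2=\Lambda$ and $\int\psi_{i,m}=1$. Since $I\asymp\log M$, we may assume that they and their first derivatives are bounded by $\Lambda$.

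Let $\Psi:\mathbb R\to[-1,1]$ be smooth, odd and $2\pi$-periodic. We require $\Psi(u)=\operatorname{sign}\sin u$ when $\operatorname{dist}(u,\pi\mathbb Z)\ge1/\Lambda$, and $|\Psi^{(j)}|\le C\Lambda^j$ for $j\le3$. Define

$$\Psi_i(t,u)=\mathbb E\,\Psi\Big(u+\int_t^T\gamma_i\,dW\Big),\qquad\zeta_i(t,u)=\gamma_i(t)\,\partial_u\Psi_i(t,u).$$

Using $\partial_t\Psi_i=-\frac12\gamma_i^2\partial_u^2\Psi_i$, we obtain

$$|\zeta_i|\le C\Lambda^2,\qquad|\partial_u\zeta_i|\le C\Lambda^3,\qquad|\partial_t\zeta_i|\le C\Lambda^6.\tag{4.6}$$

Put $U_t=X^0_{T/2}/h_0+\sum_i\int_{T/2}^t\gamma_i\,dW$. Let $U^{(i)}$ be its value after the $i$-th noise phase, and take $\eta_i=\operatorname{sign}\sin U^{(i)}$ as the raw signs.

Call step $i$ *clean* if $\operatorname{dist}(U^{(i)},\pi\mathbb Z)\ge1/\Lambda$. The increment of $U$ in one step is Gaussian with variance $\Lambda$. So each step fails to be clean with probability at most $C/\Lambda$.

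Since $\Psi$ has mean zero, its Fourier series shows that $|\Psi_i|\le Ce^{-\Lambda/2}$ at the start of step $i$. Itô's formula therefore gives, almost surely,

$$\int\zeta_i(t,U_t)\,dW_t=\Psi(U^{(i)})+O(e^{-\Lambda/2}).\tag{4.7}$$

The running integral is an increment of $\Psi_i(t,U_t)$, so it is bounded by $2$.

*Step 3: The coefficients.* Write $u=x^0/h_0$. In the $m$-th writing phase of step $i$, put $\sigma=0$, $b^0=0$ and

$$b'=\psi_{i,m}(t)\,h_m\sum_{r_{<m}}\kappa_{m-1,r}(x')\sum_{\eta=\pm1}\frac{1+\eta\Psi(u)}2\operatorname{inc}_{i,m}(\eta,r_{<m}).$$

In the noise phase put $b=0$ and $\sigma^0=h_0\gamma_i(t)\kappa(\Lambda x')$. If $i$ is a read step of level $j$, put also

$$\sigma'=\mathbf e\sum_r\kappa_{3,r}(x')\,\varsigma_i(r)\mathbf 1_i(r)\,\frac{\lambda a_{j+1}}q\,\zeta_i(t,u)\,\varphi\Big(\frac{2q\langle z,\mathbf e_{j+1}\rangle}{a_{j+1}\zeta_i(t,u)}\Big),\tag{4.8}$$

with the value $0$ where $\zeta_i=0$. At the other steps $\sigma'=0$. Finally, put

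$$g_w(x')=\sum_r\kappa\Big(\frac{x'-x_3(r)}{I^2a}\Big)\Big(F_w^0(r)+F_w^1(r)\langle x'-x_3(r),\mathbf e\rangle\Big).$$

We check Assumption 1. The bound (4.5) also holds for increments. It shows that $b$, and likewise $\sigma^0$, is $O(\Lambda^{-7})$ together with its first derivatives.

The map $(\zeta,z)\mapsto\zeta\varphi(z/\zeta)$ is continuous and bounded by $q|\zeta|$. With $s=z/\zeta$, its partial derivatives are $\varphi(s)-s\varphi'(s)$ and $\varphi'(s)$. Both are bounded, since $\varphi$ is constant outside $[-q,q]$. Hence $\sigma'$ is $2\lambda\operatorname{Lip}(\varphi)$-Lipschitz in $z$. By (4.6), its size and its Lipschitz constants in $t$ and $x$ are at most

$$Ca\big(\Lambda^6+\Lambda^3/h_0+\Lambda^2/h_3\big)=O(\Lambda^{-8}).$$

The terms of $g_w$ have disjoint supports, because $I^2a\le h_3$. So the family is local by (R3), and

$$|g_w|\le I^2a,\qquad\operatorname{Lip}(g_w)\le10\lambda+40/I^2.$$

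Since $\operatorname{Lip}(\varphi)$ is bounded independently of $B$, our choice of $\lambda$ gives Assumption 1 and (i) for large $M$.

*Step 4: The control.* Let the raw signs generate $r$, $\omega$ and $\xi$ as in Sections 4.1 and 4.2. During step $i$ use

$$Z_t=\varsigma_i\,D_iF(\omega_1,\dots,\omega_{i-1})\,\zeta_i(t,U_t).$$

Here $D_iF$ is the function defined by the uniform measure. We use only the pointwise identities (3.1) and (4.2), so the raw signs need not be exactly uniform.

We claim that, if the first $i$ steps are clean, then at the end of step $i$

$$X^0=h_0U,\qquad X'=x_3(r)+\tilde\xi_i\,\mathbf e,\qquad|\tilde\xi_i|\le ia,\qquad|\tilde\xi_i-\xi_i|\le Cia\,e^{-\Lambda/2}.\tag{4.9}$$

Assume this after step $i-1$. We exhibit the path during step $i$ and appeal to pathwise uniqueness.

In the noise phase, suppose that $\kappa_{3,r}(X')=1$ and $\kappa(\Lambda X')=1$. Then $X^0=h_0U$. At a read step, inserting $Z_t$ in (4.8) gives $\varsigma_i\zeta_i\mathbf e$ times the coefficient of $\omega_i$ in (4.2). That coefficient is at most $a/2$, so $X'$ moves by at most $a$. Since $Ia\le h_3/10$, both cutoffs do remain equal to $1$. If the step is clean, (4.7) shows that the displacement is $\big(\xi_i-\xi_{i-1}+O(ae^{-\Lambda/2})\big)\mathbf e$. At other steps $X'$ does not move in this phase.

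In the writing phases of a clean step, $\Psi(U)=\eta_i$. By (4.5), throughout phase $m$ the path stays within $h_{m-1}/10$ of $x_{m-1}(r)$. So the drift adds exactly $h_m\operatorname{inc}_{i,m}$. This proves (4.9).

Suppose that all steps are clean. Since $|\tilde\xi_I|\le I^2a/10$, we have $g_w(X'_T)=F+O(Iae^{-\Lambda/2})$. By (3.1), (3.5), (4.7) and Proposition 6,

$$a_1\iota\,\mathbf e_1+\int_{T/2}^TZ\,dW=F+O(I^2ae^{-\Lambda/2}).$$

On every path, both the left side of this formula and $g_w(X'_T)$ are $O(I^2a)$. The expectation in (ii) is therefore at most

$$CI^4a^2\big(e^{-\Lambda}+I/\Lambda\big)\le a^2\Lambda^{-1/2}\le a_1^2\Lambda^{-1/4}$$

for large $M$. ∎

## 5 Complexity results

### 5.1 Case 1: Arbitrarily weak coupling

We now place all scales in one equation. The term $o(1)$ refers to $\varepsilon\to0$ with $n,T,L$ fixed.

**Theorem 8.** *Let $n\ge1$, $T>0$ and $0<L\le L_0(T)$. There is one pair $(b,\sigma)$ satisfying Assumption 1 for which equation (2.1) has the following properties.*

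*(i) For every small $\varepsilon$ there are a number $\varepsilon'\ge\varepsilon$, a local family of smooth terminal functions satisfying Assumption 1, and two $Q$-indistinguishable laws with $Q=\varepsilon^{-n+o(1)}$, such that*

$$|Y_0|\le\varepsilon'\ \text{ on }\operatorname{supp}\mathbf P_0,\qquad|Y_0|\ge9\varepsilon'\ \text{ on }\operatorname{supp}\mathbf P_1 .$$

*(ii) A deterministic algorithm computes $Y_0$ within $\varepsilon$, for every $g$ satisfying Assumption 1, from $O(\varepsilon^{-n})$ evaluations at fixed points.*

*Consequently, the deterministic, randomized and quantum complexities all equal $\varepsilon^{-n+o(1)}$.*

*Proof.* *Step 1: One equation for all scales.* For large integers $\nu$, apply Proposition 7 with $M=2^\nu$ and $\delta=\delta_\nu$. We let $\delta_\nu\to0$ so slowly that the proposition applies and $\delta_\nu\ge\nu^{-1/2}$. Thus $\Lambda_\nu\ge2^{\sqrt\nu}$. Write $a_{1,\nu}$ for the corresponding $a_1$.

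The first half of the time interval selects $\nu$ at random. On $[0,T/4]$, let $\sigma^0$ be a small nonzero smooth function of time supported in the interior, and let the other coefficients vanish. Then $X^0_{T/4}$ is a nondegenerate Gaussian variable. Put

$$O=\bigcup_{\nu\ge1}\Big[\frac1{2\nu+1},\frac1{2\nu}\Big],\qquad\Xi(x^0)=c_*\operatorname{Leb}\big(\{t:0\le t\le\min(x^0,1)\}\setminus O\big).$$

On $[T/4,T/2]$ use only the drift $b'=\psi_*(t)\,\Xi(x^0)\,\mathbf e$. Here $\psi_*$ is smooth, is supported in the interior, and has integral $1$. A small $c_*>0$ ensures Assumption 1.

Let $o_\nu=\Xi(1/(2\nu))\mathbf e$. Consecutive points $o_\nu$ are at distance of order $\nu^{-2}$. Hence the closed balls $\mathcal B_\nu$ with center $o_\nu$ and radius $1/\Lambda_\nu$ are disjoint for large $\nu$. For such $\nu$, the event $\mathcal E_\nu=\{X'_{T/2}=o_\nu\}$ satisfies

$$\mathbb P(\mathcal E_\nu)\asymp\nu^{-2},\qquad\mathbb P\big(X'_{T/2}\in\mathcal B_\nu\setminus\{o_\nu\}\big)\le C/\Lambda_\nu,\tag{5.1}$$

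with constants independent of $\nu$.

On $[T/2,T]$, let $(b,\sigma)$ be the sum, over all large $\nu$, of the coefficients of Proposition 7 translated by $o_\nu$. The summands vanish outside disjoint balls, so the sum still satisfies Assumption 1.

During this period all coefficients vanish on the shell $1/(2\Lambda_\nu)\le|x'-o_\nu|\le1/\Lambda_\nu$. By pathwise uniqueness, no path crosses this shell.

*Step 2: Proof of (i).* Fix $\nu$, translate its family $g_w$ by $o_\nu$, and take $w\in\operatorname{supp}\mathbf P_\iota$. Put

$$\varepsilon_\nu=a_{1,\nu}\,\mathbb P(\mathcal E_\nu)=2^{-\nu(1+o(1))}.$$

Take $y=\varepsilon_\nu\iota\,\mathbf e_1$. By martingale representation, choose $Z$ on $[0,T/2]$ so that

$$y+\int_0^{T/2}Z\,dW=a_{1,\nu}\,\iota\,1_{\mathcal E_\nu}\mathbf e_1 .$$

This choice does not affect $X$ before time $T/2$. Afterwards, use the control of Proposition 7 on $\mathcal E_\nu$, and zero elsewhere.

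Paths with $X'_{T/2}\notin\mathcal B_\nu$ have no terminal mismatch. By (5.1) and Proposition 7,

$$\mathcal L(y,Z)\le a_{1,\nu}^2\big(\Lambda_\nu^{-1/4}+C\Lambda_\nu^{-1/2}\big).$$

For large $\nu$, Proposition 1 now gives

$$|Y_0-\varepsilon_\nu\iota\,\mathbf e_1|\le2a_{1,\nu}\Lambda_\nu^{-1/8}\le\varepsilon_\nu/10 .$$

Given $\varepsilon$, choose the largest $\nu$ with $\varepsilon_\nu\ge10\varepsilon$, and put $\varepsilon'=\varepsilon_\nu/10$. Then $2^\nu=\varepsilon^{-1+o(1)}$, and $Q=2^{\nu(n-\delta_\nu)}=\varepsilon^{-n+o(1)}$. This proves (i).

*Step 3: Proof of (ii).* For each $j\ge0$ with $2^j\le1/\varepsilon$, take an $\varepsilon4^j$-net of the region $2^j\le1+|x'|<2^{j+1}$. It needs $O((\varepsilon2^j)^{-n})$ points. Add the origin. We obtain $O(\varepsilon^{-n})$ points, and every $x'$ lies within $\varepsilon(1+|x'|)^2$ of one of them.

Read $g$ at these points to accuracy $\varepsilon$, and choose any admissible $\tilde g$ consistent with the readings. Then $|g-\tilde g|\le4\varepsilon(1+|x'|)^2$. Since $b$ and $\sigma$ are bounded, $\mathbb E(1+|X_T|)^4$ is bounded uniformly over controls. The solution for $\tilde g$, used as a control for $g$, thus has loss $O(\varepsilon^2)$. By Proposition 1 its initial value has error $O(\varepsilon)$. Rescaling $\varepsilon$ proves (ii).

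Finally, an $\varepsilon$-accurate algorithm returns a vector of norm at least $5\varepsilon'$ with probability at most $1/4$ under $\mathbf P_0$, and at least $3/4$ under $\mathbf P_1$. By Proposition 2 it needs more than $Q/2$ evaluations. Together with (ii), this gives the three complexities. ∎

*Remark.* If $\sigma(t,x,z)$ is replaced by $\sigma(t,x,0)$, then $Y_0$ is the integral of $g$ against a known probability measure. Plain Monte Carlo computes it from $O(\varepsilon^{-2})$ evaluations. For $n\ge3$, an arbitrarily weak dependence on $Z$ therefore raises the randomized exponent from at most $2$ to exactly $n$.

### 5.2 Case 2: Monotone coefficients

We transfer the example by a time-dependent form of Minty's correspondence between contractions and monotone maps [28].

**Theorem 9.** *For every $n\ge1$ and $T>0$ there are fixed coefficients $\hat b,\hat\sigma,\hat f$ satisfying Assumption 2 with the following property. Consider (1.1) with $X_0=0$, over all terminal functions allowed by Assumption 2. The deterministic, randomized and quantum complexities of computing $Y_0$ are at least $\varepsilon^{-n+o(1)}$.*

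*Proof.* Take the equation of Theorem 8 with $L$ small in terms of $T$. Embed $\mathbb R^2$ in $\mathbb R^{n+1}$, let $\sigma$ ignore the additional components of $z$, and regard $g_w$ as a map of $\mathbb R^{n+1}$. Put

$$\hat X_t=e^{-t}X_t-e^tY_t,\qquad\hat Y_t=e^{-t}X_t+e^tY_t,\qquad\hat Z_t=e^tZ_t+e^{-t}\sigma(t,X_t,Z_t).$$

This change of variables has a Lipschitz inverse: $x=e^t(\hat x+\hat y)/2$, and $z$ is found by a contraction. By Itô's formula, the new processes solve (1.1) with

$$\hat b=-\hat y+e^{-t}b(t,x),\qquad\hat f=\hat x-e^{-t}b(t,x),\qquad\hat\sigma=-\hat z+2e^{-t}\sigma(t,x,z),$$

$$\hat g_w(\hat x)=\hat x+2e^Tg_w\big((\mathrm{id}-e^{2T}g_w)^{-1}(e^T\hat x)\big).$$

The maps $(-\hat f,\hat b,\hat\sigma)+\mathrm{id}$ and $\hat g_w-\mathrm{id}$ have Lipschitz constants at most $C_TL$. So Assumption 2 holds for small $L$.

The diffeomorphism $\mathrm{id}-e^{2T}g_w$ is the identity outside finitely many disjoint closed cylinders, which do not depend on $w$. It fixes their boundaries, and so it maps each cylinder onto itself. On each cylinder it depends on at most one coordinate of $w$. Hence $(\hat g_w)$ is local.

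Let $\mathcal Y(x)$ be the value $Y_0$ of (2.1) started at $x$. The condition $\hat X_0=0$ means $x=\mathcal Y(x)$. By Proposition 1 this equation has a unique solution, and

$$\tfrac34|\mathcal Y(0)|\le|x|\le\tfrac32|\mathcal Y(0)|.$$

Since $\hat Y_0=2x$, we have $|\hat Y_0|\le3\varepsilon'$ under $\mathbf P_0$ and $|\hat Y_0|\ge13\varepsilon'$ under $\mathbf P_1$. Proposition 2 completes the proof. ∎

*Remark.* Each of the three algorithms in [8] evaluates $g$ and its gradient once per sample path and training step. Our hard terminal functions are smooth, and Proposition 2 allows derivatives. On the equations of Theorems 8 and 9, the number of paths times the number of steps must therefore be at least $\varepsilon^{-n+o(1)}$ in the worst case. This holds for every choice of feedback variables, network, time grid and optimizer.

## 6 Conclusions

For one weakly coupled Lipschitz FBSDE in each dimension, computing $Y_0$ has the same complexity exponent as tabulating the terminal function. Neither randomization nor quantum computation lowers this exponent. In particular, no bound $C_n\varepsilon^{-c}$ with $c$ independent of $n$ can hold under weak coupling or monotonicity alone, however fast $C_n$ is allowed to grow.

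The construction uses a degenerate diffusion and two backward components, and it bounds only first derivatives uniformly. It is asymptotic in $\varepsilon$ and gives no explicit rate for the term $o(1)$. It does not conflict with the good performance observed on smooth examples. Scalar $Y$, uniformly elliptic diffusions and uniformly smooth data are not covered.
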